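# Current status data on a grid of any resolution: the boundary law under competing risks and a second boundary

Claude

*Autonomous unpublished manuscript*

**Abstract.** For current status data on a grid with spacing of order $n^{-\gamma}$, Tang, Banerjee and Kosorok (2012) showed that the nonparametric maximum likelihood estimator at a point has a Gaussian limit if $\gamma<1/3$, a Chernoff limit if $\gamma>1/3$, and a third limit at the boundary $\gamma=1/3$. The same behavior was conjectured for competing risks and for grouped observation times. We prove both conjectures, in a form that strengthens the original result even for one risk. We construct the boundary laws for any number of risks and show that they approximate the law of the estimator *uniformly in the grid spacing*. For Lipschitz densities the error is $n^{-1/3}$ up to logarithms, which is optimal. Adaptive confidence intervals, valid uniformly in the spacing, follow. For one risk we also determine exactly how the boundary law approaches Chernoff's law. The leading term is proportional to the power $3/2$ of the normalized spacing, with a coefficient involving $\zeta(-1/2)$. This reveals a second boundary, at $\gamma=5/9$.

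## 1. Introduction

In a current status study each subject is inspected once, and we learn whether an event has already occurred. With competing risks we also learn its cause. When inspection times have a density, the nonparametric maximum likelihood estimator (NPMLE) converges at rate $n^{1/3}$. For one risk its limit is Chernoff's distribution [Groeneboom and Wellner (1992)]. For several risks it is the slope of a coupled system of convex minorants [Groeneboom, Maathuis and Wellner (2008a, 2008b)]. On a fixed discrete set of times the estimator is asymptotically normal [Maathuis and Hudgens (2011)].

Tang, Banerjee and Kosorok (2012), henceforth TBK, connected the two extremes for one risk by letting the spacing be $c_0n^{-\gamma}$. At $\gamma=1/3$ they found a family of limit laws that runs from the Chernoff to the Gaussian distribution. They used it to build confidence intervals that require no knowledge of $\gamma$. A related law appears in Zhang, Kim and Woodroofe (2001), and a similar trichotomy was recently obtained for additive monotone regression by Ren (2026).

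Two questions remain. The first is whether the phenomenon persists under competing risks, where the NPMLE has no max–min formula. TBK conjectured that it does, and they record a parallel conjecture of Maathuis and Hudgens for grouped data. The second concerns accuracy. The theorems of TBK are weak limits along fixed sequences of grids. They do not say how good the boundary law is on a given grid, or whether it improves on Chernoff's law when $\gamma>1/3$. The closest quantitative work is that of Han and Kato (2022). They obtain a Chernoff approximation with error $n^{-1/3}$, up to logarithms, for scalar isotonic regression with i.i.d. errors and no ties in the design.

We answer both questions. Theorem 3.1 gives one approximation for any number of risks and all sufficiently small spacings. It needs neither the global density bounds nor the Lipschitz design density assumed by TBK. Theorem 4.2 expands the one-risk boundary law around Chernoff's law. Together they show that, for Lipschitz densities and $1/3<\gamma<5/9$, the Chernoff approximation has an error of exact order $n^{(1-3\gamma)/2}$, and the boundary law is more accurate by a power of $n$.

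Section 2 describes the model and the boundary laws. Section 3 states the approximation theorem. Sections 4 and 5 treat the transitions between regimes and adaptive inference, and Section 6 lists open points. The proofs are in the Appendix.

## 2. Formulation of the problem

Let $T$ be an event time with cause $J\in\{1,\dots,m\}$. Put $F_j(t)=P(T\le t,J=j)$ and $F=(F_1,\dots,F_m)$. We observe $n$ independent copies of $(X,Y)$, where $X$ is independent of $(T,J)$ and $Y_j=1\{T\le X,J=j\}$. For $F$, $Y$ and other probability vectors, coordinate $0$ denotes one minus the sum of the other coordinates.

As in TBK, $X$ takes the values $t_i=a+i\delta$, $i\ge1$, in an interval $[a,b]$. Interior points have probability $\pi_i=G(t_i)-G(t_{i-1})$, for a distribution function $G$, and the two extreme points carry the remaining mass. Let $N_i$ be the number of subjects seen at $t_i$, let $Z_{ij}$ be the number of these with $Y_j=1$, and put $Z_i=(Z_{i1},\dots,Z_{im})$. The NPMLE $\hat F$ is any measurably chosen maximizer of
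$$\sum_i\sum_{j=0}^m Z_{ij}\log F_j(t_i)$$
over nonnegative nondecreasing $F_1,\dots,F_m$ with sum at most one.

Fix $x_0\in(a,b)$ and let $t_l$ be the last grid point not exceeding $x_0$. Write
$$\mathbb X_n=n^{1/3}\{\hat F(t_l)-F(t_l)\},\qquad c=\delta n^{1/3}.$$
Our only assumption is the following.

**(A)** $F$ and $G$ are continuously differentiable near $x_0$, and $G'(x_0)$ and all $F_j'(x_0)$ are positive.

Let $\omega$ be a concave modulus of continuity for $F'$ and $G'$ near $x_0$, enlarged so that $\omega(h)\ge h$. The local parameter is
$$\vartheta_\delta=(F(t_l),F'(t_l),\pi_l/\delta),$$
which tends to $\vartheta_0=(F(x_0),F'(x_0),G'(x_0))$ as $\delta\to0$. A generic value is written $\vartheta=(p,f,g)$. It ranges over a compact convex neighborhood $\Theta$ of $\vartheta_0$ on which $p_0,\dots,p_m$, $f_1,\dots,f_m$ and $g$ are positive. Put
$$\Sigma=\operatorname{diag}(p)-pp^\top,\qquad Q=Q(p)=\Sigma^{-1}=\operatorname{diag}(1/p_j)+\mathbf 1\mathbf 1^\top/p_0 .$$

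Let $V$ and $H$ be continuous $\mathbb R^m$-valued functions on an interval, and let $D=Q(V-H)$. We call $H$ a *minorant* of $V$ if, for each $j$,

- $H_j$ is convex and $D_j\ge0$;
- $H_j$ is affine on every interval on which $D_j>0$.

These conditions come from Groeneboom, Maathuis and Wellner (2008b). A minorant on a compact interval is *pinned* if it equals $V$ at both ends. For $m=1$ the pinned minorant is the greatest convex minorant.

Let $W$ be two-sided Brownian motion with covariance $\Sigma/g$ per unit time. For $c>0$, call the points of $c(\mathbb Z+\frac12)$ *nodes*, and call the interval of length $c$ centered at $ck$ *cell* $k$. Let $W_c$ and $P_c$ be the linear interpolants of $W(u)$ and $fu^2/2$ at the nodes, shifted to vanish at $0$. For $c=0$ there is no interpolation. Put $V_c=W_c+P_c$. For $c>0$ the slope of $V_c$ on cell $k$ is
$$fck+(gc)^{-1/2}\xi_k,\qquad \xi_k\ \text{i.i.d. } N(0,\Sigma).\tag{2.1}$$

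**Proposition 2.1.** *For $c\ge0$, $V_c$ has a unique pinned minorant $H^L_c$ on $[-L,L]$. Almost surely, $H_c^L$ converges locally uniformly, as $L\to\infty$, to a minorant $H_c$ on $\mathbb R$. No component of $H_c$ is affine on a half-line.*

The *boundary law* is the law of
$$\mathcal S_c=\mathcal S_c(\vartheta)=H_c'(0-).$$
For $m=1$ this is the law $\mathcal S_c$ of TBK, with their $\alpha^2=p(1-p)/g$ and $\beta=f/2$. For $c=0$, $H_0$ is the process characterized in Theorem 1.7 of Groeneboom, Maathuis and Wellner (2008b).

## 3. Asymptotic results

For random vectors $U$ and $U'$, let $d(U,U')$ be the supremum of $|P(U\in A)-P(U'\in A)|$ over convex Borel sets $A$. Put $\Lambda(x)=x\log^{12}(e+1/x)$. Constants $C$ never depend on $n$, $\delta$, $c$ or $\vartheta\in\Theta$.

### 3.1. An approximation that is uniform in the grid

**Theorem 3.1.** *Under* (A) *there are $\delta_0>0$ and $C$ such that, for all $n$ and all $0<\delta\le\delta_0$,*
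$$d\big(\mathbb X_n,\mathcal S_c(\vartheta_\delta)\big)\le C\min\Big\{\Lambda\big(\omega(n^{-1/3})\big),\ (n\delta)^{-1/2}+e^{-c^3/C}\Big\}.\tag{3.1}$$
*In particular, the distance tends to zero uniformly in $\delta$. It is uniformly $O(n^{-1/3}\log^{12}n)$ if $F'$ and $G'$ are Lipschitz near $x_0$.*

**Remark 3.2.** The power $n^{-1/3}$ cannot be improved. Take $m=1$, $F(x_0)=1/2$ and grids containing $x_0$, with $\delta\le\delta_0$. If $c^3$ exceeds a large multiple of $\log n$, Step 5 of the proof gives $\hat F(t_l)=Z_l/N_l$ with probability $1-O(1/n)$. So $\mathbb X_n$ has an atom of order $(n\delta)^{-1/2}$ at zero, whereas $\mathcal S_c$ has no atoms. The second bound in (3.1) is therefore attained, and the supremum of the distance over $\delta$ is at least of order $n^{-1/3}(\log n)^{-1/6}$.

**Remark 3.3 (Grouped data).** Suppose the inspection time has law $G$, but only its bin $(t_{i-1},t_i]$ is recorded. The likelihood is then the one above, with $F(t_i)$ replaced by the $G$-average of $F$ over the bin [Maathuis and Hudgens (2011)]. Our proofs use only that the means $F^k=E(Y\mid X=t_{l+k})$ are nondecreasing and that, for small $|k|\delta$,
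$$|F^{k+1}-F^k|\le C\delta,\qquad |F^k-p-fk\delta|\le C|k|\delta\,\omega(|k|\delta),\qquad \Big|\frac{\pi_{l+k}}{\pi_l}-1\Big|\le C\omega(|k|\delta),\tag{3.2}$$
where $p=F^0$. Bin averages satisfy (3.2), because the law of the position within a bin is within $C\omega(\delta)$ of the uniform law in total variation. Hence all our results hold for grouped data, with the bin average as the target.

### 3.2. The three regimes

Theorem 3.1 and Theorem 4.1 below give the conjectured trichotomy.

**Corollary 3.4.** *Assume* (A), *let $\delta=c_0n^{-\gamma}$, and evaluate all parameters at $\vartheta_0$. For every $m$:*

1. *if $0<\gamma<1/3$, then $n^{(1-\gamma)/2}\{\hat F(t_l)-F(t_l)\}\to_d N(0,\Sigma/(gc_0))$;*
2. *if $\gamma=1/3$, then $\mathbb X_n\to_d\mathcal S_{c_0}$;*
3. *if $\gamma>1/3$, then $\mathbb X_n\to_d\mathcal S_0$.*

### 3.3. A brief discussion of the method

For one risk, the problem splits at each jump of the estimator, and TBK use this to localize it. With several risks, the components need not jump together. We use a deterministic stability result instead, Lemma A.1.

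That lemma refines the energy argument of Groeneboom, Maathuis and Wellner (2008b, Lemma 2.17) by measuring the distance to a suitable polytope. The use of such a set is borrowed from the work of Dupuis and Ishii (1991) on the Skorokhod problem. Part (c) of the lemma resembles nondegeneracy estimates for obstacle problems [Caffarelli (1998)]. As in Han and Kato (2022), we pass from paths to distributions by strong approximation and anti-concentration.

## 4. Adaptive inference for $F$ at a point

We first describe the two ends of the boundary family and its dependence on the parameter.

**Theorem 4.1.** *The law of $\mathcal S_c$ gives no mass to hyperplanes. For $c>0$ and $\vartheta,\tilde\vartheta\in\Theta$,*

1. $d(\sqrt c\,\mathcal S_c,N(0,\Sigma/g))\le Ce^{-c^3/C}$;
2. $d(\mathcal S_c,\mathcal S_0)\le C\Lambda(\sqrt c)$;
3. $d(\mathcal S_c(\vartheta),\mathcal S_c(\tilde\vartheta))\le C\Lambda(|\vartheta-\tilde\vartheta|)$.

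Discretization moves a Brownian path by about $\sqrt c$, which explains part 2. For one risk the effect on the distribution is much smaller. Let $\Psi$ and $\varphi$ be the distribution function and density of $2^{2/3}\mathcal Z$, where $\mathcal Z$ has Chernoff's distribution. With $\alpha^2=p(1-p)/g$, put
$$\sigma=(\alpha^2f)^{1/3},\qquad \bar c=c\,(f/\alpha)^{2/3},\qquad \kappa=-\frac{\zeta(-1/2)}{3\sqrt{2\pi}}=0.0276\ldots,$$
where $\zeta$ is the Riemann zeta function.

**Theorem 4.2.** *Let $m=1$. As $\bar c\to0$, uniformly in $t\in\mathbb R$,*
$$P(\mathcal S_c\le\sigma t)=\Psi(t)-\kappa\,\bar c^{3/2}\,t\varphi(t)-\frac{\bar c^2}{24}\varphi'(t)+O\big(\bar c^{5/2}\log^C(1/\bar c)\big).$$

Since $\bar c^{3/2}=(f/\alpha)(n\delta^3)^{1/2}$, combining this with Theorem 3.1 gives the following.

**Corollary 4.3 (A second boundary).** *Let $m=1$, assume* (A) *with $F'$ and $G'$ Lipschitz near $x_0$, and let $\delta=c_0n^{-\gamma}$. Put $\Delta_n=\sup_t|P(\mathbb X_n\le\sigma t)-\Psi(t)|$, with parameters evaluated at $\vartheta_\delta$. If $1/3<\gamma<5/9$, then*
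$$\Delta_n\sim\kappa\,\frac f\alpha\,c_0^{3/2}\,\max_t\{t\varphi(t)\}\;n^{(1-3\gamma)/2}.$$
*If $\gamma\ge5/9$, then $\Delta_n=O(n^{-1/3}\log^{12}n)$.*

**Remark 4.4.** The leading correction is a dilation by the factor $1+\kappa\bar c^{3/2}$. So for small $c$ the boundary law is slightly *more* dispersed than Chernoff's law, although it concentrates at zero as $c\to\infty$. Because $\kappa$ is small, the term in $\bar c^2$ should be kept in numerical work.

*The adaptive scheme.* The number $c=\delta n^{1/3}$ is known. Fix $v\in\mathbb R^m\setminus\{0\}$ and an estimate $\hat\vartheta$, and let $\hat q$ be the quantile function of $v^\top\mathcal S_c(\hat\vartheta)$. Following TBK, we take as a level $1-\eta$ interval for $v^\top F(t_l)$
$$I_n=\big[v^\top\hat F(t_l)-n^{-1/3}\hat q(1-\eta/2),\ \ v^\top\hat F(t_l)-n^{-1/3}\hat q(\eta/2)\big].$$
Suitable choices of $v$ give a single cause, the total incidence, or a contrast between causes.

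## 5. A practical procedure

Let $h=n^{-1/5}$. Let $\hat p$ be the mean response in the window $|X-t_l|\le h$. Let $\hat g$ be the fraction of the sample in this window, divided by $\delta$ times the number of grid points in it. Let
$$\hat f=(\bar Y_+-\bar Y_-)/(\bar X_+-\bar X_-),$$
where the averages are taken over $0<\pm(X-t_l)\le\max(h,\delta)$. If $\hat\vartheta=(\hat p,\hat f,\hat g)$ is undefined or violates the positivity constraints, define $I_n$ arbitrarily.

The quantiles can be simulated. The slopes of $H_c^L$ are the $Q$-weighted least squares projection of (2.1) onto nondecreasing sequences, which is a quadratic program.

**Theorem 5.1.** *Assume* (A), *and put $e_n=\omega(n^{-1/5})+n^{-1/5}\sqrt{\log n}$. For some $\delta_0>0$,*
$$\sup_{0<\delta\le\delta_0}\big|P\{v^\top F(t_l)\in I_n\}-(1-\eta)\big|\le C\Lambda(e_n)\to0 .$$

## 6. Concluding discussion

One family of laws describes the NPMLE on all sufficiently fine regular grids, for any number of risks, with or without grouping. We have not tried to minimize the logarithmic factor in Theorem 3.1. The slower rate in Theorem 5.1 comes from estimating $F'$. The sharp expansion is proved only for $m=1$, and the exact order of $d(\mathcal S_c,\mathcal S_0)$ for $m\ge2$ remains open. We do not address the further conjectures of TBK on mixed-case censoring and convexity constraints.

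## Appendix: Proofs

Write $\|h\|_r=\sup_{|u|\le r}|h(u)|$.

### A.1. Stability of minorants

**Lemma A.1.** *Let $H,\tilde H$ be minorants of $V,\tilde V$ on $[-r,r]$, and put $D=Q(V-H)$ and $\tilde D=Q(\tilde V-\tilde H)$.*

(a) *If both are pinned, then $\|H-\tilde H\|_r\le C\|V-\tilde V\|_r$.*

(b) *If each $D_j$ and each $\tilde D_j$ has a zero in every subinterval of length $\ell$, then*
$$\|H-\tilde H\|_{r/2}\le C\|V-\tilde V\|_r+Ce^{-r/(C\ell)}\|H-\tilde H\|_r .$$

(c) *There is $\eta_0\in(0,1)$ such that, if $r\ge8c$ and $\|H-P_c\|_r\le\eta_0r^2$, then $\|H-P_c\|_{3r/4}\le C\|V-P_c\|_r$.*

**Proof.** Put $z=H-\tilde H$. Fix $\epsilon>\max_j\|(Q(V-\tilde V))_j\|_r$; at the end we let $\epsilon$ decrease to this bound. We use the inner product $\langle x,x'\rangle=x^\top Qx'$, with norm $|\cdot|_Q$.

For $w\in\mathbb R^m$, set $w_0=-\sum_{j\ge1}w_j$, so that $(Qw)_j=w_j/p_j-w_0/p_0$. Writing $w(A)=\sum_{j\in A}w_j$, define
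$$\mathcal B=\big\{w:\ w(A)\le(\epsilon/p_0)\,p(A)(1-p(A))\ \text{ for all }A\subset\{0,\dots,m\}\big\}.$$
This is a symmetric polytope of diameter at most $C\epsilon$. Let $w(u)$ be the projection of $z(u)$ onto $\mathcal B$, and put $y=z-w$. Then $|y|_Q\le|z|_Q$. Also, $Qy$ is a nonnegative combination of the gradients of the constraints active at $w$.

The gradient for $A$ has $j$th coordinate $1\{j\in A\}-1\{0\in A\}$. So if $(Qy)_j>0$, some active $A$ contains $j$ but not $0$. The constraints for $A\setminus\{j\}$ and $A\cup\{0\}$ then give
$$\frac{w_j}{p_j}\ge\frac{\epsilon}{p_0}\{1-2p(A)+p_j\},\qquad \frac{w_0}{p_0}\le\frac\epsilon{p_0}\{1-2p(A)-p_0\}.$$
Hence $(Qz)_j>(Qw)_j\ge\epsilon$. Now $\tilde D-D=Qz-Q(V-\tilde V)$. Using symmetry as well, we obtain
$$(Qy)_j>0\ \Rightarrow\ \tilde D_j>0,\qquad (Qy)_j<0\ \Rightarrow\ D_j>0.\tag{A.1}$$

On $(-r,r)$, $y$ is locally Lipschitz and $z'$ has locally bounded variation. The gradient formula for a squared distance gives $\frac12(|y|_Q^2)'=\langle y,z'\rangle$ almost everywhere. Monotonicity of the normal cone gives $\langle y',w'\rangle\ge0$. Therefore, as measures,
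$$\tfrac12(|y|_Q^2)''\ge|y'|_Q^2\,du+\sum_j(Qy)_j\,dz_j' .\tag{A.2}$$
By (A.1), $dz_j'=dH_j'\ge0$ where $(Qy)_j>0$, and $dz_j'=-d\tilde H_j'\le0$ where $(Qy)_j<0$. So every term of the sum is nonnegative, and $\Phi=|y|_Q^2$ is convex.

(a) By (A.1), $\Phi(\pm r)=0$. Hence $\Phi\equiv0$, that is, $z\in\mathcal B$.

(b) By (A.1) and continuity, each $(Qy)_j$ vanishes somewhere in every subinterval of length $\ell$. For $|u|\le r-2\ell$, the Cauchy–Schwarz inequality and (A.2) give
$$\Phi(u)\le C\ell\int_{u-\ell}^{u+\ell}|y'|_Q^2\le C\{\Phi(u+2\ell)+\Phi(u-2\ell)-2\Phi(u)\}.$$
Thus $\|\Phi\|_s\le(1+1/C)^{-1}\|\Phi\|_{s+2\ell}$. Iterate this $\lfloor r/(4\ell)\rfloor$ times.

(c) Take $\tilde H=\tilde V=P_c$, so that $\tilde D=0$ and $Qy\le0$. We have $dP_c'=f\,d\nu$, where $\nu$ puts mass $c$ at each node, or is Lebesgue measure if $c=0$. The sum in (A.2) is therefore at least $a_0|y|_Q\,\nu$, for a constant $a_0>0$. Since $|(|y|_Q)'|\le|y'|_Q$, it follows that $(|y|_Q)''\ge a_0\nu$ on $\{y\ne0\}$. In particular $|y|_Q$ is convex.

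Suppose $y(u)\neq0$ for some $|u|\le3r/4$. Then $|y|_Q$ is nondecreasing from $u$ toward one of the endpoints. At that endpoint it is at least $a_0(r/4-c)^2/2\ge a_0r^2/128$. This contradicts $|y|_Q\le C\eta_0r^2$ if $\eta_0$ is small. So $z\in\mathcal B$ on $[-3r/4,3r/4]$. ∎

Comparing the second differences of a minorant $H$ with those of $P_c$ gives two further facts.

**Fact 1.** If $\|H-P_c\|_r\le E$, then no $H_j$ is affine on a subinterval of length $C(\sqrt E+c)$. So each $D_j$ has a zero in every such subinterval.

**Fact 2.** If $H$ is affine on cells and $\|H-P_c\|_{2c}<c^2\min_jf_j/4$, then every $H_j$ has kinks at $\pm c/2$. So $D(\pm c/2)=0$.

**Proof of Proposition 2.1.** For piecewise linear $V$, minimize $\int_{-L}^L|\theta-V'|_Q^2$ over componentwise nondecreasing $\theta$ that are constant on the pieces. The first-order conditions say that $V(-L)+\int_{-L}^u\theta$ is a pinned minorant. Minorants are preserved under uniform limits, so Lemma A.1(a) gives existence and uniqueness for every continuous $V$. The construction also shows that $H_c^L$ is affine on cells.

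For a small fixed $\eta_1>0$ and $r\ge8c$, let
$$\Omega_r=\{\|W_c\|_s\le\eta_1s^2\text{ for all }s\ge r\}.$$
The Gaussian maximal inequality, applied at dyadic radii, gives $P(\Omega_r)\ge1-Ce^{-r^3/C}$. On $\Omega_r$ we have $\|H_c^L-P_c\|_s\le\eta_0s^2$ for $r\le s\le L$. For $s\ge L/2$ this follows from Lemma A.1(a), and Lemma A.1(c) carries it from $2s$ to $s$. Applying (c) once more, we get on $\Omega_r$
$$\|H_c^L-P_c\|_{3s/4}\le C\|W_c\|_s,\qquad r\le s\le L,\tag{A.3}$$
with $C$ independent of $\eta_1$.

So almost surely, for large $s$, all $H_c^L$ with $L\ge2s$ are within $Cs$ of $P_c$ on $[-s,s]$. By Fact 1 and Lemma A.1(b), any two of them differ by at most $Cse^{-\sqrt s/C}$ on $[-s/2,s/2]$. This proves convergence. The limit inherits (A.3), so its components grow quadratically in both directions. ∎

### A.2. From paths to distributions

**Lemma A.2.** *Let $\lambda\ge1$, $L=\lambda^2$ and $0\le c\le\sqrt\lambda$. Suppose that, outside an event of probability $C_0e^{-\lambda}$, a random function $H$ is a minorant on $[-L,L]$ of some $V$, and*
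$$\|H-P_c\|_L\le C_0\lambda^{3/2},\qquad\|V-V_c\|_L\le C_0\lambda^6e^{-\lambda}.$$
*Then $d(H'(0-),\mathcal S_c)\le C\lambda^{12}e^{-\lambda}$, where $C$ depends on $C_0$.*

**Proof.** We may assume that $\lambda$ is large. Outside an event of probability $Ce^{-\lambda}$ we have $\|W_c\|_{2L}\le C\lambda^{3/2}$, and both $H_c^L$ and $H_c$ are within $C\lambda^{3/2}$ of $P_c$ on $[-L,L]$. Thus $H_c$ itself satisfies the hypotheses, and it suffices to compare $H'(0-)$ with $S=(H_c^L)'(0-)$.

Let $\varrho$ be the largest $s\le1/4$ such that $H_c^L$ is affine on $[-s,s]$. Fact 1 and Lemma A.1(b), with $\ell=C\lambda^{3/4}$, give $\|H-H_c^L\|_{L/2}\le C\lambda^6e^{-\lambda}$. By convexity,
$$|H'(0-)-S|\le C\lambda^6e^{-\lambda}/\varrho\tag{A.4}$$
outside an event of probability $Ce^{-\lambda}$.

We claim that
$$P(\varrho<s)\le C\lambda^4s\qquad\text{for }s\ge e^{-\lambda}.\tag{A.5}$$
Only $c/2<s\le\lambda^{-3}$ needs attention. Discard an event of probability $Ce^{-\lambda}$. Then the increments of $W$ over subintervals of $[-2,2]$ of length at most $2s$ are bounded by $C\sqrt{s\lambda}$. Also, $H_c^L-P_c$ is $C\lambda^{3/2}$-Lipschitz on $[-1,1]$, by convexity.

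If $\varrho<s$, some component $j$ of the nonnegative function $Q(V_c-H_c^L)$ vanishes in $[-s,s]$. Let $B$ be $(QW)_j$, normalized to be a standard Brownian motion. It follows that
$$B(u)+A|u|\ge-x\quad\text{for }|u|\le1,\qquad\text{where } A=C\lambda^{3/2},\ x=C\sqrt{s\lambda}.$$
By the first passage formula for Brownian motion with drift, each side of the origin satisfies this with probability at most $CAx$. The two sides are independent, and (A.5) follows. Contact points of this kind are studied by Abramson and Evans (2014).

Finally, $\bar W=\{W(2L)-W(-2L)\}/(4L)$ is independent of the process $W(u)-\bar Wu$, $|u|\le2L$. Adding a linear function to $V_c$ adds the same function to $H_c^L$. Hence $\bar W\sim N(0,\Sigma/(4gL))$ is independent of $(S-\bar W,\varrho)$.

The standard Gaussian measure of the $x$-neighborhood of the boundary of a convex set is at most $Cx$ [Bhattacharya and Ranga Rao (1976), Section 3]. Conditioning on $(S-\bar W,\varrho)$ and using (A.4) and (A.5), we get
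$$d(H'(0-),S)\le Ce^{-\lambda}+E\min\{1,C\lambda^7e^{-\lambda}/\varrho\}\le C\lambda^{12}e^{-\lambda}.\qquad∎$$

**Proof of Theorem 4.1.** The vector $S$ above has a density. Letting $\lambda\to\infty$ shows that $\mathcal S_c$ gives no mass to hyperplanes.

On $\Omega_{8c}$, (A.3) and Fact 2 give $\mathcal S_c=(gc)^{-1/2}\xi_0$. This proves part 1.

For part 2 we may assume that $c$ is small, and we put $e^{-\lambda}=\sqrt c$. The Brownian modulus of continuity gives $\|V_c-V_0\|_L\le C\sqrt{c\lambda}$ outside an event of probability $Ce^{-\lambda}$. Apply Lemma A.2, with spacing $0$, to $(H_c,V_c)$.

For part 3 we may assume that $e^{-\lambda}=|\vartheta-\tilde\vartheta|$ is small. If $c>\sqrt\lambda$, use part 1 and the total variation bound $Ce^{-\lambda}$ between the two normal laws. Otherwise, build both processes from one standard Brownian motion. With respect to $Q$, the function $\tilde H_c$ is a minorant of
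$$\tilde H_c+Q^{-1}\tilde Q(\tilde V_c-\tilde H_c).$$
By (A.3), this is within $C\lambda^4e^{-\lambda}$ of $V_c$ on $[-L,L]$, outside an event of probability $Ce^{-\lambda}$. Lemma A.2 applies. ∎

### A.3. Proof of Theorem 3.1

We may assume that $n$ is large. Relabel the grid so that $t_l$ has index $0$, and let $F^k,\hat F^k$ be the values at index $k$. Let $R=r_0n^{1/3}$ and $\delta_0\le r_0/8$, with a small $r_0$ to be fixed in Step 4. For a sequence $x_k$, let $[x_k]$ be the function that vanishes at $0$ and has slope $x_k$ on cell $k$.

*Step 1: consistency.* We adapt an argument of Groeneboom and Wellner (1992). Let $\mathbb P_n$ be the empirical measure. The derivative of the log likelihood at $\hat F$ in the direction of $F$ is nonpositive, so
$$\mathbb P_n\sum_{j=0}^mY_jF_j(X)/\hat F_j(X)\le1.$$
This remains true with $\hat F_j$ replaced by $a_j=\hat F_j+\tau$, where $\tau=n^{-1/8}$.

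The functions $F_j/a_j$ have supremum and variation at most $C/\tau$. By the Dvoretzky–Kiefer–Wolfowitz inequality, $|(\mathbb P_n-P)Y_j1\{X\le t\}|\le\tau^2$ for all $j$ and $t$, with probability at least $1-C/n$. Summation by parts then gives $P\sum_jF_j^2/a_j\le1+C\tau$. Since
$$\sum_jF_j^2/a_j=1-(m+1)\tau+\sum_j(F_j-a_j)^2/a_j,$$
we obtain $\sum_k\pi_k|\hat F^k-F^k|^2\le C\tau$.

By monotonicity and (3.2), an error of size $x$ in one component at a grid point near $x_0$ forces an error of at least $x/2$ on grid points of total mass at least $x/C$. Hence
$$\max_{|k|\delta\le2r_0}|\hat F^k-F^k|\le Cn^{-1/24}.\tag{A.6}$$
We work on this event.

*Step 2: the estimator as a minorant.* Near $x_0$ all $m+1$ coordinates of $\hat F^k$ are bounded away from zero. The score at index $k$ is
$$s_k=Q(\hat F^k)(Z_k-N_k\hat F^k).$$
By (A.6), each $\hat F_j$ jumps at some node $\tau_j\in(-R,R)$. Put $D=n^{1/3}[s_k/(n\pi_0)]+d_0$, with the constant vector $d_0$ chosen so that $D_j(\tau_j)=0$.

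It is feasible to lower $\hat F_j$ slightly between $\tau_j$ and any later node. It is also feasible to raise it slightly between any earlier node and $\tau_j$. Hence $D_j\ge0$ on $[-R,R]$. If the other node is a jump too, the reverse perturbation is feasible, so $D_j$ vanishes there. Therefore, with $e_k=\hat F^k-p$,
$$H_n=n^{1/3}[e_k]-\Sigma d_0\quad\text{is a minorant of}\quad V_n=n^{1/3}[e_k+\Sigma s_k/(n\pi_0)]$$
on $[-R,R]$, and $H_n'(0)=\mathbb X_n$.

Put $x_k=(Z_k-N_kp)/(n\pi_0)$, $\nu_k=N_k/(n\pi_0)$ and $A_k=\Sigma Q(\hat F^k)-I$. Define $U_n=n^{1/3}[x_k]$ and $M_n=[\nu_k-1]$. Then
$$V_n-U_n=n^{1/3}\big[A_kx_k-\nu_kA_ke_k-(\nu_k-1)e_k\big].$$
Suppose that $|H_n'|\le C_1r$ on $(-r,r)$, where $r\le R$. By monotonicity, $e_k$ and $A_k$ have supremum and variation at most $Crn^{-1/3}$ there. Integration by parts gives
$$\|V_n-U_n\|_r\le C\big\{rn^{-1/3}(\|U_n\|_r+r^2)+r\|M_n\|_r\big\}.\tag{A.7}$$

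*Step 3: coupling.* Partition $[0,1]$ into intervals $I_{kj}$ of lengths $\pi_kF^k_j$, ordered first by $j\in\{0,\dots,m\}$ and then by $k$. Realize $Z_{kj}$ as the number of points in $I_{kj}$ from a uniform sample with empirical distribution function $\Gamma_n$. By Komlós, Major and Tusnády (1975), there is a Brownian motion $B$ such that
$$\mathcal E=\sup_t\big|n(\Gamma_n(t)-t)-\sqrt n\,(B(t)-tB(1))\big|$$
satisfies $P\{\mathcal E>C(\log n+x)\}\le Ce^{-x}$ for $x>0$.

For $|k|\delta\le2r_0$, let $\chi_{kj}$ be the standardized increment of $B$ over $I_{kj}$. For other $k$, use new independent standard normal variables. With $w_k=\pi_k/\pi_0$, we have on $[-R,R]$
$$n^{1/3}\Big[\frac{Z_{kj}}{n\pi_0}\Big]=n^{1/3}\Big(1-\frac{B(1)}{\sqrt n}\Big)[w_kF_j^k]+(gc)^{-1/2}\Big[\sqrt{w_kF_j^k}\,\chi_{kj}\Big]+O(n^{-1/3}\mathcal E).$$
Define $V_c$ by (2.1), with $\xi_{kj}=\sqrt{p_j}\chi_{kj}-p_j\sum_{i=0}^m\sqrt{p_i}\chi_{ki}$. These vectors have covariance $\Sigma$, and adding independent bridges produces an underlying $W$.

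Let $\max(c,1)\le r\le R$ and $\omega_r=\omega(rn^{-1/3})\ge rn^{-1/3}$. By (3.2), on $[-r,r]$,
$$n^{1/3}[w_k(F^k-p)]=P_c+O(r^2\omega_r),\qquad w_k=1+O(\omega_r),\qquad\sqrt{w_kF_j^k}=\sqrt{p_j}+O(\omega_r).$$
Outside an event of probability $Ce^{-r^3}$ we have $|B(1)|\le2r^{3/2}$ and $\mathcal E\le C(\log n+r^3)$. The Gaussian walks in $U_n-V_c$ and in $rM_n$ have variances at most $Cr\omega_r^2$. By the maximal inequality, with probability at least $1-Ce^{-r^3}$,
$$\|U_n-V_c\|_r+r\|M_n\|_r\le C(r^2\omega_r+n^{-1/3}\log n).\tag{A.8}$$

*Step 4: descent through scales.* Fix $r_*\in[\max(8c,1),R]$ and consider the radii $r=2^ir_*\le R$. With probability at least $1-Ce^{-r_*^3/C}-C/n$, we have (A.6), $\Omega_{r_*}$, and (A.8) at all these radii. On this event we prove, by downward induction, that
$$\|H_n-P_c\|_r\le\eta_0r^2,\qquad |H_n'|\le C_1r\ \text{ on }(-r,r).\tag{A.9}$$
We choose $C_1$ large depending on $\Theta$, then $\eta_1$ small, then $r_0$ small, and finally $n$ large.

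The second part of (A.9), together with (A.7) and (A.8), gives
$$\|V_n-V_c\|_r\le C(r^2\omega_r+n^{-1/3}\log n),\qquad\text{and so}\qquad\|V_n-P_c\|_r\le2\eta_1r^2.\tag{A.10}$$
The first part of (A.9) and Lemma A.1(c) then give
$$\|H_n-P_c\|_{3r/4}\le C\|V_n-P_c\|_r\le2C\eta_1r^2.\tag{A.11}$$
This implies the first part of (A.9) at $r/2$, and convexity implies the second.

It remains to treat the largest radius, $r>R/2$. There (A.6) and (3.2) give $|H_n'-P_c'|\le\eta_1r$. This yields the second part of (A.9), and hence (A.10). So $D$ oscillates by at most $C\eta_1r^2$ on $[-r,r]$. Each $D_j$ has a zero there, because no component of $H_n$ is affine. Thus $\|D\|_r\le C\eta_1r^2$, and the first part of (A.9) follows from (A.10).

*Step 5: the second bound in (3.1).* We may assume $c\ge1$. Take $r_*=8c$. By (A.11) and Fact 2, $s_0=0$. So $Z_0=N_0\hat F^0$ outside an event of probability $Ce^{-c^3/C}+C/n$.

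Condition on $N_0\ge n\pi_0/2$, which fails with probability at most $4/(n\pi_0)$. For a standardized sum of $N$ bounded i.i.d. vectors, the distance $d$ to the normal law is $O(N^{-1/2})$ [Bentkus (2003)]. Moreover, $N(0,\Sigma/N_0)$ and $N(0,\Sigma/(n\pi_0))$ differ in total variation by at most $C|N_0/(n\pi_0)-1|$, which has mean $O((n\delta)^{-1/2})$. Since $n\pi_0=gcn^{2/3}$, Theorem 4.1(1) gives the bound.

*Step 6: the first bound in (3.1).* Put $e^{-\lambda}=\omega(n^{-1/3})\ge n^{-1/3}$. If $c>\sqrt\lambda$, Step 5 gives the bound $Ce^{-\lambda}$. Otherwise take $r_*=L=\lambda^2$ and use the radius $2L$. Concavity gives $\omega_{2L}\le2Le^{-\lambda}$, and we also have $n^{-1/3}\log n\le3\lambda e^{-\lambda}$. So (A.10) and (A.11) yield
$$\|V_n-V_c\|_{2L}\le C\lambda^6e^{-\lambda},\qquad\|H_n-P_c\|_L\le C\lambda^{3/2},$$
outside an event of probability $Ce^{-\lambda}$. Lemma A.2 completes the proof. ∎

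### A.4. Proof of Theorem 4.2

We correct the survival probability of a Brownian motion by a boundary layer. The first correction is the barrier shift used by Siegmund (1979). Howison and Steinberg (2007) use formal expansions of a similar kind for barrier options. Notation in this section is local.

By Brownian scaling we may take $\alpha=f=1$, so that $\bar c=c$. Put $\varepsilon=\sqrt c$ and $\lambda=\log(1/c)$.

*Step 1: reduction to survival probabilities.* Let $X(t)=W(t)+t^2/2$ and, for $s\ge0$,
$$u_c(t,s)=P\{s+X(t+kc)-X(t)>0\text{ for all }k\ge1\}.$$
The minimum of $X$ over $t+c\mathbb Z$ is at $t$ with probability $\Pi(t)=u_c(t,0)u_c(-t,0)$. Also, $\mathcal S_c\le t$ exactly when the minimum of $X(r)-tr$ over the nodes is attained at a positive node. Completing the square gives
$$P(\mathcal S_c\le t)=\sum_{k\ge0}\Pi\big(t-(k+\tfrac12)c\big).\tag{A.12}$$
The sum over all $k\in\mathbb Z$ equals one. By the Gaussian maximal inequality, arguments outside $[-\lambda,\lambda]$ contribute at most $Ce^{-\lambda^3/C}$.

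Let $u(t,s)$ be the corresponding survival probability in continuous time. It solves
$$u_t+\tfrac12u_{ss}+tu_s=0,\qquad u(t,0)=0.$$
Apply local Schauder estimates on the spatial scale $(1+|t|)^{-1}$ [Ladyzhenskaya, Solonnikov and Ural'ceva (1968), Chapter IV]. They show that $u$ is smooth up to $s=0$. They also bound each derivative by a power of $2+|t|$ times the supremum of $u$ over a unit neighborhood. For $s\ge1$ the same holds for $1-u$. Elementary estimates give $1-u\le e^{-2s}$ for $t\ge1$, and $u\le Ce^{-|t|^3/C}$ for $t\le0$, $s\le1$.

Put $M(t,s)=e^{ts-t^3/6}$, $v=Mu$ and $h(t)=v_s(t,0)$. Then
$$v_t+\tfrac12v_{ss}=sv.\tag{A.13}$$
Chernoff's (1964) formula reads $\varphi(t)=\frac12u_s(t,0)u_s(-t,0)=\frac12h(t)h(-t)$. So $\varphi$ and its derivatives are $O(e^{-|t|^3/C})$.

The function $v^*=v_s-tv=Mu_s$ also solves (A.13), and so do its $t$-derivatives. Since $v_{ss}(t,0)=0$,
$$v^*(t,0)=h(t),\qquad v^*_s(t,0)=-th(t).\tag{A.14}$$

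In the variable $x=s/\varepsilon$, define $K\psi(x)=E[\psi(x+Z);\,x+Z>0]$, with $Z$ standard normal. Completing the square in the transition density shows that the one-step equation for $u_c$ becomes, for $v_c=Mu_c$,
$$v_c(t,\cdot)=K_\mu v_c(t+c,\cdot),\qquad K_\mu=e^{\mu^2/24}e^{-\mu x/2}Ke^{-\mu x/2},\qquad\mu=\varepsilon^3.\tag{A.15}$$

*Step 2: the boundary layer.* Let $\mathcal P$ be the class of measurable functions $\psi=\psi^o+\psi^b$ on $[0,\infty)$, where $\psi^o$ is a polynomial and $|\psi^b(x)|\le Ce^{-ax}$ for some $a>0$. The operator $K$ preserves $\mathcal P$ and acts on polynomial parts as $e^{\partial_x^2/2}$. We claim that, for $r\in\mathcal P$, the equation $\psi-K\psi=r$ has exactly one solution in $\mathcal P$ with a prescribed value at $0$.

Since $1-e^{\partial_x^2/2}$ maps polynomials onto polynomials, we may assume $r^o=0$. Let $\mathcal U$ be the renewal measure of the ladder heights of the Gaussian walk. Splitting paths at their minimum gives the solution
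$$\sum_{k\ge0}K^kr(x)=\int_{[0,x]}r_1(x-z)\,\mathcal U(dz),\qquad r_1(x)=\int r(x+z)\,\mathcal U(dz).$$
The function $r_1$ decays exponentially, and the ladder heights have a density and exponential moments. Under these conditions the renewal convolution converges to a constant exponentially fast [Asmussen (2003), Theorem VII.2.10]. So this solution lies in $\mathcal P$.

The homogeneous equation has the solution $x+\sum_kK^k(Kx-x)$, which is positive at $0$. Any homogeneous solution in $\mathcal P$ has an affine polynomial part, and a bounded one vanishes because the walk is eventually killed. The claim follows.

Consequently there is a unique formal series $\psi=\sum_{i,j}q^i\mu^j\psi_{ij}$, with $\psi_{ij}\in\mathcal P$, such that
$$\psi=e^{-q}K_\mu\psi,\qquad\psi(0)=1.\tag{A.16}$$
By the Feynman–Kac formula, $e^{-q}K_\mu$ acts on polynomial parts as $e^{\mathcal A}$, where $\mathcal A=\frac12\partial_x^2-\mu x-q$. Modulo any fixed order in $(q,\mu)$, a high power of $\mathcal A$ annihilates any given polynomial. So $(e^{\mathcal A}-1)/\mathcal A$ is invertible, and
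$$\tfrac12\partial_x^2\psi^o=(q+\mu x)\psi^o.\tag{A.17}$$

*Step 3: the constant $\kappa$.* At $\mu=0$, with $q=\theta^2/2$, (A.17) gives
$$\psi^o=A(q)\cosh\theta x+B(q)\,\theta^{-1}\sinh\theta x .$$
Truncate the series $A$, $B$ and $\psi^b$ before the power $q^N$, keeping the hyperbolic functions, and call the result $\psi_N$. The residual $\psi_N-e^{-q}K\psi_N$ is analytic in $\theta$. It is $O(e^{-ax})$ uniformly for complex $|\theta|\le1$, and it vanishes to order $2N$ at $\theta=0$. It is therefore $O(\theta^{2N}e^{-ax})$.

Let $P_\theta$ be the probability that a walk with $N(\theta,1)$ steps stays positive, where $\theta>0$ is small. Sum the one-step errors of $e^{-\theta x}\psi_N(x)$ along this walk until it is killed. The expected sum of $e^{-\theta x}$ along the walk is $O(\theta^{-2})$, so
$$1=P_\theta\,\frac{B_N+\theta A_N}{2\theta}+O(\theta^{2N-2}).$$
The formula of Chang and Peres (1997) states that, for $0<\theta<2\sqrt\pi$,
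$$P_\theta=\sqrt2\,\theta\,e^{-\theta\rho(q)},\qquad\rho(q)=-\frac1{\sqrt{2\pi}}\sum_{k\ge0}\frac{\zeta(\frac12-k)(-q)^k}{k!\,(2k+1)}=\rho_0-\kappa q+O(q^2),$$
where $\rho_0>0$. Since $N$ is arbitrary, $B+\theta A=\sqrt2e^{\theta\rho(q)}$ as formal series. Thus, at $\mu=0$,
$$\psi^o=\sqrt2\,\theta^{-1}\sinh\{\theta(x+\rho(q))\}.$$
Give $q$ weight 2 and $\mu$ weight 3. Modulo terms of weight at least 5, there are constants $a_1,a_2,a_3$ such that
$$\psi^o(-\rho_0)=\sqrt2(-\kappa q+a_1\mu+a_2q^2),\qquad\partial_x\psi^o(-\rho_0)=\sqrt2(1+a_3\mu).\tag{A.18}$$

*Step 4: matching.* From now on, keep only the terms of $\psi$ of weight at most 4, and substitute $q=-\varepsilon^2\partial_t$ and $\mu=\varepsilon^3$. With $a_4=a_1-\kappa\rho_0$, define
$$y(t)=\frac{\varepsilon}{\sqrt2}\,e^{-\rho_0\varepsilon t}\big\{(1-a_3\varepsilon^3)h-\kappa\varepsilon^3(th)'-a_4\varepsilon^4th\big\},$$
$$w(t,s)=e^{-\rho_0\varepsilon t}\big\{v+(\kappa\varepsilon^3\partial_t+a_4\varepsilon^4+a_2\varepsilon^5\partial_t^2)v^*\big\}(t,s+\rho_0\varepsilon).$$
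The function $w$ solves (A.13) exactly.

For $|t|\le4\lambda$, write $\approx$ for equality up to $O(\varepsilon^6\lambda^CM)$. By (A.14) and (A.18), the values and $x$-derivatives of $w$ and $\psi^oy$ at $x=-\rho_0$ agree in this sense. By (A.13) and (A.17), their difference $E$ satisfies $\frac12E_{xx}\approx(q+\mu x)E$ for $-\rho_0\le x\le2\lambda^2$. These statements remain true after differentiation in $t$.

Start from the bound $O(\lambda^CM)$ on $E$ and its $t$-derivatives. Each double integration in $x$ gains a factor $\varepsilon^2\lambda^C$, so three of them give $E\approx0$. Hence
$$\tilde v:=w+\psi^by\approx\psi y\qquad\text{for }0\le x\le2\lambda^2.\tag{A.19}$$

*Step 5: control of the error.* Put $\tilde u=\tilde v/M$, and note that $|\tilde u|\le\lambda^C(1+s)^C$.

For $x\le\lambda^2$, Taylor's formula and (A.16) show that $\psi y$ satisfies (A.15) up to $\approx$, since $y$ carries a factor $\varepsilon$. By (A.19) and Gaussian tails, so does $\tilde v$.

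For $x\ge\lambda^2$, the contribution of $\psi^by/M$ is smaller than any power of $c$. The function $w/M$ solves the backward equation for $u$. By Itô's formula, its one-step error comes only from paths that reach $0$ within time $c$, and this error is also smaller than any power of $c$.

Thus, with $s'=s+X(t+c)-X(t)$ and $|t|\le3\lambda$,
$$\big|\tilde u(t,s)-E[\tilde u(t+c,s');\,s'>0]\big|\le\varepsilon^6\lambda^C\,1\{x\le\lambda^2\}+c^{10}.$$

Start the killed walk at $(t,0)$, with $|t|\le\lambda$, and run it until time first exceeds $3\lambda$. From any $x\le\lambda^2$, it is killed within $\lceil\lambda^4\rceil$ steps with probability bounded away from zero. So its expected number of visits to this region is $O(\lambda^4)$. At the final time the unkilled walk has $s\ge\lambda^2$, except with probability $Ce^{-\lambda^3/C}$. For such $s$, both $\tilde u$ and $u_c$ are within $c^{10}$ of one. Summing the one-step errors and using $\psi(0)=1$, we obtain
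$$u_c(t,0)=e^{t^3/6}y(t)+O(\varepsilon^6\lambda^C),\qquad|t|\le\lambda.$$

*Step 6: summation.* In the product $y(t)y(-t)$ the exponentials cancel, and so do the terms linear in $a_4\varepsilon^4$. So, for a constant $a_5$,
$$\Pi(t)=c\big\{(1+a_5\varepsilon^3)\varphi(t)-\kappa\varepsilon^3t\varphi'(t)+O(\varepsilon^5\lambda^C)\big\},\qquad|t|\le\lambda.$$
The sum of $\Pi$ over a full lattice is one, and $\int t\varphi'(t)\,dt=-1$. This forces $a_5=-\kappa$, so the correction is $-\kappa\varepsilon^3(t\varphi)'$. The Euler–Maclaurin formula gives
$$c\sum_{k\ge0}\varphi\big(t-(k+\tfrac12)c\big)=\Psi(t)-\frac{c^2}{24}\varphi'(t)+O(c^4).$$
The corresponding sum for $(t\varphi)'$ is $t\varphi(t)+O(c^2)$. Substituting in (A.12) proves the theorem. ∎

### A.5. Proof of Theorem 5.1

Put $h'=\max(h,\delta)$. Each of the three windows has probability at least $h'/C$. In each side window, a fixed fraction of the mass lies at distance at least $h'/4$ from $t_l$. Bernstein's inequality and (3.2) therefore give, with probability at least $1-C/n$, that $\bar X_+-\bar X_-\ge h'/C$ and
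$$|\hat p-p|+|\hat g-g|\le Ce_n,\qquad|\hat f-f|\le C\{\omega(h')+e_n\}.$$
On this event $\hat\vartheta\in\Theta$, provided $\delta_0$ is small and $n$ is large.

If $\delta\le h$, then $|\hat\vartheta-\vartheta_\delta|\le Ce_n$. If $\delta>h$, then $c\ge n^{2/15}$, and by Theorem 4.1(1) replacing $\hat f$ with $f$ changes the boundary law by at most $C/n$. In both cases, Theorem 4.1(3) shows that the boundary laws at $\hat\vartheta$ and $\vartheta_\delta$ are within $C\Lambda(e_n)$ of each other.

Let $\Psi_v$ be the distribution function of $v^\top\mathcal S_c(\vartheta_\delta)$. Boundary laws give no mass to hyperplanes, so on the event above
$$|\Psi_v(\hat q(s))-s|\le C\Lambda(e_n)\qquad\text{for all }s\in(0,1).$$
By Theorem 3.1, $\Psi_v(v^\top\mathbb X_n)$ is within $C\Lambda(e_n)$ of the uniform law in Kolmogorov distance. The interval $I_n$ covers its target exactly when $\hat q(\eta/2)\le v^\top\mathbb X_n\le\hat q(1-\eta/2)$, and the result follows. ∎
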